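# AdaDelta: A Fourth-Moment Law for the Step Size under Gradient Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

AdaDelta is usually grouped with RMSProp and Adam, which divide each gradient coordinate $g$ by an estimate of $\sqrt{\mathbb Eg^2}$. We prove that under gradient noise it computes something else. Suppose that $g$ is bounded, $\operatorname{Var}(g^2)$ is bounded below, the decay rate $\rho$ is close to 1, $\varepsilon\le1-\rho$, and the moments of $g$ change slowly. Then AdaDelta's per-parameter step size settles at the learning rate times

$$\left(1+\frac{1-\rho}{\varepsilon}\cdot\frac{\operatorname{Var}(g^2)}{\mathbb Eg^2}\right)^{-1/2}.$$

This fourth-moment law leads to three further results. Under the same bounds on $g$, with $\rho$ and $\varepsilon$ chosen from the horizon alone, AdaDelta attains the standard rate of SGD on smooth non-convex losses. On a regression problem with Zipf-distributed features, it is polynomially worse than tuned RMSProp for all hyperparameters and all deterministic learning-rate schedules. On separable data, in a limit $\rho\to1$, $\varepsilon\to0$, it can reach any prescribed loss with an arbitrarily small fraction of the maximum margin.

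## Contents

1. Stochastic AdaDelta algorithm
2. Continuous formulation with gradient noise
3. Convergence of the conditioner
4. Convergence rate
5. Sparse features
6. Margin on separable data

## 1 Stochastic AdaDelta algorithm

AdaDelta [1] was designed to remove the learning rate from stochastic gradient descent (SGD). It keeps moving averages of the squared gradients and of the squared updates, and the square root of their ratio is the *conditioner* $h_t$. Below, $g(\theta,\zeta)\in\mathbb R^p$ is a stochastic gradient, the samples $\zeta_t$ are i.i.d., and operations on vectors are elementwise. The original method has $\eta=1$. Replacing the numerator of $h_t$ by 1 gives RMSProp.

**Algorithm 1** AdaDelta with stochastic gradients

```
Initialise G_0 = D_0 = 0
for t = 0, 1, 2, ... do
    g_t     ← g(θ_t, ζ_t)
    G_{t+1} ← ρ G_t + (1−ρ) g_t²
    h_t     ← sqrt(ε + D_t) / sqrt(ε + G_{t+1})
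    D_{t+1} ← ρ D_t + (1−ρ) h_t² g_t²
    θ_{t+1} ← θ_t − η h_t ⊙ g_t
end for
```

The existing theory concerns exact gradients. Bock and Weiß [2] prove local convergence when $\eta$ is below the stability threshold of gradient descent. Semler [3] shows that the conditioner of a continuous AdaDelta flow tends to 1 in separable linear classification. Using a theorem of Wang et al. [4], he deduces that this flow shares the maximum-margin bias of gradient descent [5].

Stochastic analyses of RMSProp and Adam [6, 7, 8] treat conditioners that are functions of averaged squared gradients, which excludes the feedback through $D_t$. We know of no earlier convergence guarantee for Algorithm 1 with noise, and no description of its step size. In practice the three methods are often regarded as nearly interchangeable [9].

Our main result, Theorem 4, identifies this step size along the actual discrete trajectory, with a non-asymptotic error bound. It needs bounded, non-degenerate noise (Assumption 3), and the error is small when $\rho$ is close to 1 and the parameters move slowly. Sections 4–6 work out what this means for optimisation, for sparse data and for the margin.

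## 2 Continuous formulation with gradient noise

Write

$$\delta=1-\rho,\qquad\alpha=\sqrt{\varepsilon/\delta}.$$

Fix a coordinate and drop its index. Put $u_t=\varepsilon+D_t$, $v_t=\varepsilon+G_t$ and $y_t=g_t^2$. Then $h_t^2=u_t/v_{t+1}$, and

$$v_{t+1}=\rho v_t+\delta(y_t+\varepsilon),\qquad u_{t+1}=\left(\rho+\frac{\delta y_t}{v_{t+1}}\right)u_t+\delta\varepsilon.\tag{1}$$

Our starting point is the identity behind Lemma 4 of [3]. For the flow studied there,

$$\frac{d}{dt}h^2=\frac{\delta\varepsilon(1-h^2)}{\varepsilon+G}.\tag{2}$$

The current gradient has cancelled from this equation. The discrete algorithm has the same cancellation at first order, so its second-order terms become decisive. The following change of variables isolates them.

**Lemma 1** (Exact recursion and lower bound)**.** *Let $X_t=u_t/(\alpha^2v_t^\rho)$, $q_t=v_t/v_{t+1}$ and $\varphi(q)=1-(1+\rho)q^\rho+\rho q^{1+\rho}$. For every gradient sequence,*

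$$X_{t+1}=(1-d_t)X_t+\delta^2v_{t+1}^{-\rho},\qquad d_t=\varphi(q_t)+\frac{\delta^2\alpha^2q_t^\rho}{v_{t+1}}\in[0,1].\tag{3}$$

*If $|g_t|\le M$ for all $t$, then $h_t^2\ge\lambda$ and $D_t\ge\lambda G_t$, where $\lambda=\varepsilon/(\varepsilon+\delta M^2)$.*

*Proof.* By (1), the recursion holds with $1-d_t=q_t^\rho(\rho+\delta y_t/v_{t+1})\ge0$. Substituting $\delta y_t=v_{t+1}-\rho v_t-\delta\varepsilon$ gives the formula for $d_t$. Since $\varphi(1)=0$ and $\varphi'(q)=\rho(1+\rho)q^{\rho-1}(q-1)$, we have $\varphi\ge0$.

For the last claim, suppose that $D_t\ge\lambda G_t$, as is true at $t=0$. Then

$$h_t^2\ge\frac{\varepsilon+\lambda G_t}{\varepsilon+\delta M^2+G_t}=\lambda,$$

and hence $D_{t+1}\ge\lambda G_{t+1}$. □

Informally, $v_t\approx\mathbb Eg^2$ and $\varphi(q_t)\approx\delta^2(y_t-v_t)^2/v_t^2$. Noise should therefore add to the right side of (2) the term

$$-\delta^2\,\frac{\operatorname{Var}(g^2)}{(\mathbb Eg^2)^2}\,h^2.$$

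Balancing the two terms suggests the formula in the abstract, which we prove in the next section.

**Definition 2** (Dispersion and noisy AdaDelta flow)**.** *Let $m_i(\theta)=\mathbb E\,g_i(\theta,\zeta)^2$ and $W_i(\theta)=\operatorname{Var}(g_i(\theta,\zeta)^2)$. The dispersion of coordinate $i$ is $F_i=W_i/m_i$. When $\mathbb Eg=\nabla\mathcal L$, a noisy AdaDelta flow is a solution of*

$$\dot\theta(s)_i=-\frac{\partial_i\mathcal L(\theta(s))}{\sqrt{F_i(\theta(s))}}$$

*that stays in the set where every $W_i$ is positive.*

RMSProp normalises by $\sqrt{m_i}$ where this flow has $\sqrt{F_i}$. The two can be very different:

- If $g_i=\pm1$ with probability $\pi$ and is zero otherwise, then $m_i=\pi$ but $F_i=1-\pi$. A rare feature receives no boost.
- If $g_i$ averages $B$ bounded i.i.d. terms with mean $\mu\ne0$ and variance $\sigma^2>0$, then $m_i\to\mu^2$ but $F_i\sim4\sigma^2/B$ as $B\to\infty$. The normaliser measures the noise alone, as it does by design in AdaBelief [10].

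## 3 Convergence of the conditioner

**Assumption 3.** *There are $M,w,\Lambda>0$ such that, for every coordinate $i$:*

1. *$|g_i(\theta,\zeta)|\le M$ for all $\theta,\zeta$.*
2. *$W_i(\theta)\ge w$ for all $\theta$.*
3. *$m_i$ and $W_i$ are $\Lambda$-Lipschitz.*

For minibatches of $B\ge2$ independent examples, the second condition only requires noise in every coordinate. Indeed, let $e_1,\dots,e_B$ be the centred per-example gradients, with variance $\sigma^2$. The term $2B^{-2}\sum_{b<b'}e_be_{b'}$ of $g_i^2$ is uncorrelated with the other terms, so

$$W_i\ge2(B-1)\sigma^4/B^3.\tag{4}$$

In this section, the positive constants $c,C,C_0$ and those in $O(\cdot)$ depend only on $p,M,w,\Lambda$. The values of $c$ and $C$ may change between lines.

**Theorem 4** (Fourth-moment law)**.** *Suppose Assumption 3 holds. Let $\rho\in[\frac12,1)$, $0<\varepsilon\le\delta$, $\eta>0$, $\beta\in(0,1)$ and $T\ge1$. Put $\ell=\log(2T/(\beta\delta))$ and $K=\lceil C_0\ell/\delta^2\rceil$, and suppose that $\delta\ell\le c$.*

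*Then with probability at least $1-\beta$, for all $i$ and all $3K\le t\le T$,*

$$\left|h_{t,i}^2\left(1+\frac\delta\varepsilon F_i(\theta_t)\right)-1\right|\le C(\delta\ell+\Omega_t),\tag{5}$$

*where*

$$\Omega_t:=\max_{t-2K\le j\le t}|\theta_j-\theta_t|\le C\eta\ell\sqrt{\varepsilon/\delta^5}.$$

The proof has three stages:

- Collect the probabilistic estimates into a single event
- Show that $X_t$ is bounded and forgets its past at rate $\delta^2$
- Show that the predicted value solves (3), up to errors with small partial sums

We again work with one coordinate at a time. Let $\mathbb E_t$ denote expectation given $\zeta_0,\dots,\zeta_{t-1}$. Since $W\le M^2m$, we have $m\ge m_0:=w/M^2$. Define the bounded martingale differences

$$\chi_t=y_t-m(\theta_t),\qquad\xi_t=\frac{(y_t-v_t)^2-\mathbb E_t(y_t-v_t)^2}{\max\{v_t,m_0/2\}^2}.$$

**Lemma 5** (Concentration)**.** *Let $k=\lceil C\log(2/\beta)\rceil$. With probability at least $1-\beta$, the following hold in every coordinate. Some $t<k$ has $y_t\ge m_0/2$, and for all $0\le j<t\le T$,*

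$$\Big|\delta\sum_{l<t}\rho^{t-1-l}\chi_l\Big|\le C\sqrt{\delta\ell},\qquad\Big|\sum_{l=j}^{t-1}\chi_l\Big|+\Big|\sum_{l=j}^{t-1}\xi_l\Big|\le C\sqrt{(t-j)\ell}.\tag{6}$$

*Proof.* Given the past, $y_t\ge m_0/2$ has probability at least $m_0/(2M^2)$. This gives the first claim. The bounds (6) follow from the Azuma–Hoeffding inequality, using $\sum_{l\ge0}(\delta\rho^l)^2\le\delta$, and a union bound over coordinates and pairs $j,t$. □

For the rest of the section we work on this event. Put $t_0=\lceil1/\delta\rceil$ and $P_{j,t}=\prod_{l=j}^{t-1}(1-d_l)$.

**Lemma 6** (The recursion is bounded and contracts)**.** *For all $t\le T$ we have $|h_tg_t|\le C2^{k/2}\alpha$. For $t_0\le j\le t\le T$ we have $v_t\ge m_0/2$ and*

$$\begin{gathered}d_t=\delta^2\left(\frac{(y_t-v_t)^2}{v_t^2}+\frac{\alpha^2}{v_t}+O(\delta)\right),\\ v_{t+1}^{-\rho}=\frac1{v_t}+O(\delta),\qquad h_t^2=\alpha^2X_t(1+O(\delta)),\end{gathered}\tag{7}$$

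$$P_{j,t}\le Ce^{-c\delta^2(t-j)},\qquad X_t\le C\left(1+2^ke^{-c\delta^2t}\right).\tag{8}$$

*Proof.* We begin with the initial steps. Since $\delta\ell$ is small, $k\le t_0$. By (1) and $u_t\ge\varepsilon$, we have $u_{t+1}\le2u_t$. So for $t\le k$,

$$u_t\le2^k\varepsilon,\qquad h_t^2g_t^2\le u_t/\delta\le2^k\alpha^2.$$

For $k\le t\le t_0$, the large gradient supplied by Lemma 5 ensures that $v_t\ge c\delta$. Hence $X_k\le C2^k$, and (3) gives

$$X_t\le X_k+t_0\delta^2(c\delta)^{-\rho}\le C2^k.$$

In this range $h_t^2\le\alpha^2X_tv_t^{-\delta}/\rho\le C2^k\alpha^2$, because $(c\delta)^{-\delta}$ is bounded.

Now let $t\ge t_0$. The first bound in (6) gives

$$v_t\ge(1-e^{-1})m_0-C\sqrt{\delta\ell}\ge m_0/2,$$

and always $v_t\le1+M^2$. As $\varepsilon\le\delta$, it follows that $1-q_t=\delta(y_t-v_t)/v_t+O(\delta^2)$ and $v_t^\delta=1+O(\delta)$. Together with the expansion

$$\varphi(q)=\tfrac12\rho(1+\rho)(q-1)^2+O(|q-1|^3),$$

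these prove (7).

Next, $\mathbb E_l(y_l-v_l)^2\ge w$. So by (6) and (7),

$$\sum_{l=j}^{t-1}d_l\ge\delta^2\left(c(t-j)-C\sqrt{(t-j)\ell}\right)\ge\tfrac c2\delta^2(t-j)-C\delta^2\ell.$$

This proves the bound on $P_{j,t}$. Solving (3) from time $t_0$ gives

$$X_t\le P_{t_0,t}X_{t_0}+C\delta^2\sum_{j=t_0}^{t-1}P_{j+1,t},$$

which proves the rest of (8). The bound on $|h_tg_t|$ for $t\ge t_0$ then follows from (7). □

We now fix $C_0\ge1$ so large that $2^ke^{-c\delta^2K}\le\delta$. This is possible because $k+\log(1/\delta)\le C\ell$. In particular, $X_t\le C$ for $K\le t\le T$.

**Lemma 7** (The predicted value has small residual sums)**.** *Fix $t\in[3K,T]$, and put*

$$X_*=\frac1{\alpha^2+F(\theta_t)},\qquad r_l=\delta^2v_{l+1}^{-\rho}-d_lX_*,\qquad E=\delta\ell+\Omega_t.$$

*For $t-K\le j\le t$, the sum $R_j=\sum_{l=j}^{t-1}r_l$ satisfies $|R_j|\le CE\,(1+\delta^2(t-j))$.*

*Proof.* Write $m=m(\theta_t)$ and $W=W(\theta_t)$. Since $w/M^2\le F\le M^2$ and $\alpha\le1$, we have $c\le X_*\le C$. The function

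$$\psi(v)=\frac1v-X_*\left(\frac{W+(m-v)^2}{v^2}+\frac{\alpha^2}v\right)$$

has bounded first and second derivatives on $[m_0/2,1+M^2]$. The choice of $X_*$ makes $\psi(m)=0$.

During $[t-2K,t]$, the moments $m(\theta_l)$ and $W(\theta_l)$ are within $C\min\{\Omega_t,1\}$ of $m$ and $W$. For $t-K\le l\le t$, the first bound in (6) therefore gives

$$|v_l-m|\le C\left(\varepsilon+\rho^K+\sqrt{\delta\ell}+\min\{\Omega_t,1\}\right),$$

so that $(v_l-m)^2\le CE$. Using (7) and then Taylor's theorem,

$$\delta^{-2}r_l=\psi(v_l)-X_*\xi_l+O(E)=\psi'(m)(v_l-m)-X_*\xi_l+O(E).$$

To sum the linear term, rewrite (1) as $v_l=y_l+\varepsilon-(v_{l+1}-v_l)/\delta$. The last part telescopes, and so

$$\sum_{l=j}^{t-1}(v_l-m)=\sum_{l=j}^{t-1}\chi_l+O\big((t-j)E+1/\delta\big).$$

With $x=\delta^2(t-j)$, the second bound in (6) now yields

$$|R_j|\le C\big(\delta\sqrt{x\ell}+xE+\delta\big)\le CE(1+x).\qquad\square$$

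*Proof of Theorem 4.* By (3), $X_{l+1}-X_*=(1-d_l)(X_l-X_*)+r_l$. We solve this from time $t-K$ and sum by parts, using $r_j=R_j-R_{j+1}$ and $P_{j+1,t}-P_{j,t}=d_jP_{j+1,t}$:

$$X_t-X_*=P_{t-K,t}\,(X_{t-K}-X_*+R_{t-K})+\sum_{j=t-K}^{t-1}d_jP_{j+1,t}R_j.$$

The first term is $O(\delta+E)$ by (8), Lemma 7 and the choice of $C_0$. Since $d_j\le C\delta^2$, the sum has absolute value at most

$$CE\sum_{n\ge0}\delta^2e^{-c\delta^2n}(1+\delta^2n)\le CE.$$

Finally, (7) gives $h_t^2(1+F(\theta_t)/\alpha^2)=(1+O(\delta))X_t/X_*$, which proves (5). Every step after time $K$ has length at most $C\eta\alpha$, so $\Omega_t\le CK\eta\alpha\le C\eta\ell\sqrt{\varepsilon/\delta^5}$. □

If Assumption 3 holds only on a set containing $\theta_0$, the theorem and Lemma 6 remain valid until the iterates leave that set. To see this, feed the accumulators $g(\theta_0,\zeta_t)$ from the exit time onwards. Lemma 5 is unaffected, and the rest of the argument at time $t$ uses only the iterates up to $t$.

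## 4 Convergence rate

If the conditioner tended to 1, as in (2), the original algorithm would end up as SGD with step size 1. Noise instead holds it at order $\alpha$. This is enough to obtain the standard non-convex rate of SGD [11], with no restriction relating $\eta$ to the smoothness of the loss.

**Theorem 8** (Convergence at every fixed learning rate)**.** *Suppose the hypotheses of Theorem 4 hold, $\mathbb Eg=\nabla\mathcal L$, and $\mathcal L$ is bounded below with Lipschitz gradient. With probability at least $1-2\beta$,*

$$\frac1T\sum_{t<T}|\nabla\mathcal L(\theta_t)|^2\le C\left(\frac1{\alpha T}+\frac1{\delta T}+\alpha+\delta^2\right).\tag{9}$$

*Here $C$ may also depend on $\eta,\beta,\mathcal L,\theta_0$, but not on $\rho,\varepsilon,T$.*

*In particular, let $\delta=T^{-1/4}$ and $\varepsilon=\delta^5$, with $T$ large. Then (9) is $O(T^{-1/2})$. With probability at least $1-3\beta$, the left side of (5) also has average $O(T^{-1/4}\log T)$ over $3K\le t\le T$.*

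*Proof.* Write $\nabla_t=\nabla\mathcal L(\theta_t)$ and work on the event of Lemma 5. By Lemma 6, the first $t_0$ steps raise the loss by at most $C\alpha/\delta$. They contribute at most $C/\delta$ to $\sum|\nabla_t|^2$.

For $t\ge t_0$, let $a_t=\alpha\min\{\sqrt{X_t},C\}$, with $C$ so large that by (8) the truncation is inactive on our event. This vector is determined before $\zeta_t$ is drawn. By (7) and Lemma 1, $h_t=a_t(1+O(\delta))$ and $a_t\ge c\alpha$. Smoothness gives

$$\mathcal L(\theta_{t+1})\le\mathcal L(\theta_t)-c_1\alpha|\nabla_t|^2+\kappa_t+C\alpha\delta|\nabla_t|+C\alpha^2$$

for a constant $c_1>0$, where $\kappa_t=-\eta\nabla_t\cdot(a_t\odot(g_t-\nabla_t))$.

The $\kappa_t$ are martingale differences with $|\kappa_t|\le C\alpha|\nabla_t|$. By Hoeffding's lemma, for each $b>0$,

$$\mathbb E\exp\Big(b\sum\kappa_t-Cb^2\alpha^2\sum|\nabla_t|^2\Big)\le1.$$

Take $b$ to be a small constant divided by $\alpha$. Markov's inequality then gives $\sum\kappa_t\le\frac14c_1\alpha\sum|\nabla_t|^2+C\alpha$ with probability at least $1-\beta$. Also,

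$$C\alpha\delta|\nabla_t|\le\tfrac14c_1\alpha|\nabla_t|^2+C\alpha\delta^2.$$

Summing over $t$ and dividing by $\alpha T$ proves (9).

For the last claim we have $\alpha=\delta^2$, so $\alpha K\le C\ell$. Apply the Azuma–Hoeffding inequality to $\sum a_j\odot(g_j-\nabla_j)$ on every interval. Outside a further event of probability $\beta$,

$$\Omega_t\le C\alpha\Big(\sum_{j=t-2K}^{t-1}|\nabla_j|+\sqrt{K\ell}+\delta K\Big).$$

By (9), the average of $|\nabla_j|$ is $O(\delta)$. So the average of $\Omega_t$ is $O(\delta\ell)$. □

The values $\rho=0.95$ and $\varepsilon=10^{-6}$ used in [1] happen to lie close to this scaling, since $0.05^5\approx3\times10^{-7}$.

**Example 9** (Fluctuations in $|g|$ are necessary)**.** Let $\mathcal L(\theta)=\log\cosh\theta$, and let $g\in\{-1,1\}$ have mean $\tanh\theta$. This gradient is noisy and satisfies every hypothesis except Assumption 3.2. Since $y_t=1$, equation (1) gives

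$$1-h_{t+1}^2=(1-h_t^2)\left(1-\frac{\delta\varepsilon}{v_{t+2}}\right).$$

Hence $0\le1-h_t^2\le e^{-\delta\varepsilon t/(1+\varepsilon)}$. Of the two iterates $\theta_t,\theta_{t+1}$, at least one has absolute value at least $\eta h_t/2$. Now take $\varepsilon=\delta^5$ and $T=\lceil\delta^{-7}\rceil$, and let $\delta\to0$. The left side of (9) is at least $\frac12\tanh^2(\eta/2)-o(1)$, while the right side tends to zero.

## 5 Sparse features

AdaDelta descends from AdaGrad, whose motivating application was data with power-law feature frequencies [12]. Such frequencies have also been used to explain the advantage of Adam-like methods on language models [13]. The first example in Section 2 suggests that AdaDelta has lost this advantage.

Theorem 4 is not uniform over very rare features, so we give a separate argument. It applies to every $\rho$ and $\varepsilon$.

**Lemma 10** (The step size ignores frequency)**.** *Let $\rho\in(0,1)$, $\varepsilon>0$ and $\lambda=\varepsilon/(\varepsilon+\delta)$. Suppose that $g_t\in\{-1,0,1\}$, and that $g_t\ne0$ has probability at most $\frac12$ given the past. With probability at least $1-\beta$, every $t<T$ with $g_t\ne0$ satisfies*

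$$\lambda\le h_t^2\le5\lambda\log(9T/\beta).$$

*Proof.* The lower bound is Lemma 1. Define

$$Z_t=\varepsilon+\lambda G_t,\qquad Y_t=\frac{u_t}{Z_t}-1\ge0.$$

For a single step, write $Z=\rho Z_t+\delta\varepsilon=\varepsilon+\rho\lambda G_t$ and $a=\delta\varepsilon/Z\in(0,1)$. Both are determined by the past.

If $g_t=0$, then $Z_{t+1}=Z$ and $u_{t+1}-Z=\rho(u_t-Z_t)$. So $Y_{t+1}=(1-a)Y_t$.

If $g_t\ne0$, then $v_{t+1}=Z/\lambda$ and $Z_{t+1}=Z+\delta\lambda$. Since $\delta\lambda\le\varepsilon$ and $G_t\le1$, we have $\lambda G_t\le Z$ and $Z_t\le2Z$. Hence

$$h_t^2=\lambda u_t/Z\le2\lambda(1+Y_t),$$

and

$$Z_t\left(\rho+\frac{\delta\lambda}Z\right)=Z_{t+1}-\delta\varepsilon+\delta\cdot\delta\lambda\cdot\frac{\lambda G_t}Z\le Z_{t+1}.$$

By (1), it follows that $Y_{t+1}\le Y_t+a$.

If $Y_t\ge3$, the two cases give

$$\mathbb E_te^{Y_{t+1}/2}\le\tfrac12\left(e^{a/2}+e^{-3a/2}\right)e^{Y_t/2}\le e^{Y_t/2}.$$

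The last inequality holds at $a=0$ and $a=1$, and so in between by convexity. If $Y_t<3$, then $e^{Y_{t+1}/2}\le e^2$. Thus $e^{Y_t/2}+e^2(T-t)$ is a non-negative supermartingale for $t\le T$, with initial value at most $9T$. By the maximal inequality, $\max_{t\le T}Y_t\le2\log(9T/\beta)$ with probability at least $1-\beta$. The result follows because $\log9>2$. □

Now consider the following online regression problem. Fix $z>1$ and probabilities $\pi_i\propto i^{-z}$ for $i\ge1$. The targets $\theta^*_i$ are independent and uniform on $[1,2]$, and $\theta_0=0$. At time $t$ a feature $i_t\sim\pi$ is drawn independently. The learner pays $|\theta_{t,i_t}-\theta^*_{i_t}|$ and receives the gradient of this loss. Let $\mathrm{Reg}_T$ be the total paid in $T$ rounds. The kink of the loss is almost surely never hit, so every gradient coordinate lies in $\{-1,0,1\}$ and is non-zero exactly when its feature is drawn.

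**Theorem 11** (Polynomial separation from RMSProp)**.** *There are $c,C>0$, depending only on $z$, such that for all $T\ge3$:*

1. *AdaDelta, with any $\rho\in(0,1)$, any $\varepsilon>0$ and any deterministic scalar learning rates $\eta_t\ge0$, has*
$$\mathbb E\,\mathrm{Reg}_T\ge c\,T^{z/(2z-1)}(\log T)^{-1/4}.$$
2. *RMSProp with $1-\rho=\varepsilon=1/T$ and $\eta=T^{-1/2}$ has*
$$\mathbb E\,\mathrm{Reg}_T\le C\,T^{\max\{1/z,\,1/2\}}\log T.$$

The first exponent is strictly larger for every $z>1$. At $z=2$ the exponents are $2/3$ and $1/2$.

*Proof.* For AdaDelta, let $S=\sqrt\lambda\sum_{t<T/2}\eta_t$. We show that a large $S$ is costly on the most frequent feature, and a small $S$ is costly on the rare ones.

The losses at two consecutive visits to a feature add up to at least the step taken at the first of them. By Lemma 1, a step at time $t$ has length at least $\eta_t\sqrt\lambda$. On the event $i_{T-1}=1$, every visit to feature 1 before $T/2$ is followed by another. Hence

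$$\mathbb E\,\mathrm{Reg}_T\ge\pi_1^2S/2.$$

Next put $A=\sqrt{5\log(36T)}$, and call $i\ge2$ rare if $\pi_iAS\le1/8$. By Lemma 10, with probability at least $3/4$, coordinate $i$ travels a distance of at most

$$A\sqrt\lambda\sum_{t<T/2}\eta_t\mathbf 1\{i_t=i\}$$

before time $T/2$. For a rare feature, Markov's inequality shows that this quantity is at most $1/2$ with probability at least $3/4$. So $\mathbb E|\theta_{t,i}-\theta_i^*|\ge1/4$ for $t<T/2$. Since $i_t$ is independent of the past,

$$\mathbb E\,\mathrm{Reg}_T\ge\frac T8\sum_{i\text{ rare}}\pi_i\ge cT(1+AS)^{-(z-1)/z}.$$

Let $S_0=T^{z/(2z-1)}A^{-(z-1)/(2z-1)}$. The first bound is at least $cS_0$ if $S\ge S_0$, and the second is at least $cS_0$ otherwise. This proves part 1, as $(z-1)/(2z-1)<1/2$.

For RMSProp we have $\rho^T\ge1/4$. So the step $s_j$ at the $j$th visit to a feature satisfies $1\le s_j\sqrt{j+1}\le2$. The losses $e_j$ at these visits satisfy $e_1\le2$ and $e_{j+1}\le\max\{e_j-s_j,s_j\}$. By induction, $e_j\le3/\sqrt{j+1}$. If feature $i$ is visited $n_i$ times, we obtain

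$$\mathbb E\,\mathrm{Reg}_T\le6\sum_i\mathbb E\sqrt{n_i}\le6\sum_i\min\{\pi_iT,\sqrt{\pi_iT}\}.$$

Splitting the sum at $i=T^{1/z}$ proves part 2. □

## 6 Margin on separable data

We return to the question asked in [3]. The analyses in [3, 4] fix $\varepsilon$ and let time tend to infinity, so that $\varepsilon$ eventually dominates both averages. As has been done for Adam [14, 15], we study the earlier phase, in which the gradients are still large compared with the scale set by $\varepsilon$.

Let $\mathcal L$ be an average of finitely many $C^2$ functions on $\mathbb R^p$. Let $g$ be its minibatch gradient, with a fixed batch size $B$ and sampling with replacement. We fix $\eta>0$ and take the limit

$$\delta\to0,\qquad\varepsilon\le\delta^6,\qquad\delta\log(1/\varepsilon)\to0.\tag{10}$$

**Corollary 12** (Minibatch AdaDelta follows the noisy flow)**.** *Suppose the noisy AdaDelta flow $\theta(\cdot)$ started at $\theta_0$ exists on $[0,S]$. Then, in the limit (10),*

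$$\max_{t\le S/(\eta\alpha)}|\theta_t-\theta(\eta\alpha t)|\to0\quad\text{in probability}.$$

*Proof.* Choose a compact neighbourhood of the trajectory on which every $W_i$ is positive. There Assumption 3 holds and the vector field is Lipschitz. Stop the algorithm when it leaves this neighbourhood.

Fix $\beta$ and take $T=\lceil S/(\eta\alpha)\rceil$. Then $\ell=O(\log(1/\varepsilon))$, so $\delta\ell\to0$ and $K\alpha=O(\ell\varepsilon^{1/12})\to0$. With probability at least $1-\beta$, Lemma 6 shows that the first $3K$ steps cover a distance $o(1)$. For the remaining steps, Theorem 4 gives, uniformly in $t$,

$$\theta_{t+1}=\theta_t-\eta\alpha\left(F(\theta_t)^{-1/2}\odot g_t+o(1)\right).$$

The martingale $\eta\alpha\sum F(\theta_t)^{-1/2}\odot(g_t-\nabla\mathcal L(\theta_t))$ has variance $O(\alpha)$. By Doob's inequality it tends to zero uniformly, in probability. Grönwall's inequality gives the claim up to the exit time, which in turn rules out an exit. Since $\beta$ was arbitrary, the result follows. □

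Now let $\mathcal L(\theta)=\frac1N\sum_ne^{-\theta\cdot x_n}$, with the labels absorbed into the points $x_n$. Suppose that the maximum margin $\gamma=\max_{|\theta|=1}\min_n\theta\cdot x_n$ is positive.

Define the weights $\nu_n=e^{-\theta\cdot x_n}/(N\mathcal L(\theta))$, which sum to 1. Then $g=-\mathcal L\,\hat g$, where $\hat g$ averages $B$ uniform draws from the list $(N\nu_nx_n)_n$. Let $\mu(\nu)=\sum_n\nu_nx_n$ be the mean of $\hat g$, and $\hat F(\nu)$ its dispersion. As $F=\mathcal L^2\hat F$, the flow becomes

$$\dot\theta=\mu(\nu)\big/\sqrt{\hat F(\nu)}.\tag{11}$$

The second part of the next result is modelled on the fixed-point description of per-sample Adam by Baek, Song and Yun [15], whose weights are second moments.

**Proposition 13** (Dispersion-weighted margin)**.**

1. *Along the flow (11), the loss decreases at least exponentially. The flow exists for all time if $B\ge2$ and every coordinate takes both signs in the data.*
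2. *Suppose the flow exists for all time and $\nu(s)\to\nu^*$, where every $\hat F_i(\nu^*)$ is defined and positive. Then $\theta(s)$ converges in direction to the solution of*
$$\min\ \frac12\sum_i\sqrt{\hat F_i(\nu^*)}\,\theta_i^2\quad\textit{subject to }x_n\cdot\theta\ge1\textit{ for all }n.$$

*Proof.* Let $A_i=\max_nN\nu_n|x_{ni}|$. Then $\hat F_i\le A_i^2$ and $|\mu|\ge\gamma$, so

$$-\frac d{ds}\log\mathcal L=\sum_i\frac{\mu_i^2}{\sqrt{\hat F_i}}\ge\frac{\gamma^2}{N\max_{n,i}|x_{ni}|}.$$

If coordinate $i$ takes both signs, the list $(N\nu_nx_{ni})_n$ has range at least $A_i$, and hence variance at least $A_i^2/(2N)$. By (4), $\hat F_i\ge cA_i^2$ with $c=c(B,N)>0$. Since $|\mu_i|\le A_i$, the vector field is everywhere defined and bounded, so the flow exists for all time.

For part 2, equation (11) gives $\theta(s)/s\to b:=\mu(\nu^*)/\sqrt{\hat F(\nu^*)}$. If $\nu_n^*>0$, then $x_n\cdot b$ must be minimal among the examples, since otherwise $\nu_n(s)$ would tend to zero. This minimum therefore equals $\mu(\nu^*)\cdot b>0$. Also $\sqrt{\hat F(\nu^*)}\odot b=\sum_n\nu_n^*x_n$. After rescaling $b$, these are the KKT conditions of the stated strictly convex problem. □

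We have not proved that $\nu(s)$ converges on every dataset. When it does, a feature whose gradient hardly varies between examples is almost unpenalised. The final result shows that this effect can destroy the margin, and it needs no convergence hypothesis.

**Corollary 14** (Minibatch AdaDelta can lose almost all of the margin)**.** *Let $0<a\le\frac12$, and consider the two points*

$$x_1=\big(a^2(1+a),\ a^2(1-a),\ 3,\ -1\big),\qquad x_2=\big(a^2(1-a),\ a^2(1+a),\ -1,\ 3\big).$$

*Their maximum margin is at least $\sqrt2$. Fix any batch size $B\ge1$, any $\eta>0$ and any target loss in $(0,1)$, and run Algorithm 1 from $\theta_0=0$. With probability tending to 1 in the limit (10), the target is reached, and the first iterate to reach it satisfies*

$$\min_n\frac{\theta_t\cdot x_n}{|\theta_t|}\le3a.$$

*Proof.* The direction $(0,0,1,1)$ has margin $\sqrt2$.

At $\nu=(\frac12,\frac12)$, symmetry shows that the velocity (11) has the form $b=(b_1,b_1,b_3,b_3)$. To estimate it, let $U$ be the mean of $B$ independent random signs. Then $\hat g_1=a^2(1+aU)$ and $\hat g_3=1+2U$. The variables $U$ and $U^2$ are uncorrelated, and $\operatorname{Var}(U^2)\le\operatorname{Var}(U)=1/B$. Therefore

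$$0<\hat F_1\le\frac{5a^6}B,\qquad\hat F_3\ge\frac{16}{5B}.$$

It follows that $b_1\ge\sqrt B/(\sqrt5\,a)$ and $0<b_3\le\sqrt{5B}/4$.

Since $x_1\cdot b=x_2\cdot b>0$, the weights stay at $(\frac12,\frac12)$ along the line $\theta(s)=sb$. This line is therefore the flow, and its loss decreases strictly from 1 to 0. For every $s>0$, its normalised margin is

$$\frac{2a^2b_1+2b_3}{|b|}\le\sqrt2\left(a^2+\frac{5a}4\right)<3a.$$

Apply Corollary 12 on an interval that extends beyond the time at which the flow reaches the target loss. □
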